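# A STEP SIZE THRESHOLD FOR AVOIDING SADDLE POINTS IN LC¹ UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic gradient method for functions whose gradient is only locally Lipschitz. Let the noise be unbiased and isotropic with a bounded moment of order greater than two, and let the steps decrease to zero with $\sum\gamma_k^2=\infty$. We prove that, almost surely, the method can converge only to a stationary point whose generalized Hessian contains a positive semidefinite matrix. The step condition is sharp up to a logarithmic factor. In every dimension $n\ge7$ there is an LC¹ function, strongly concave along a fixed direction, with a saddle point that attracts the method with positive probability whenever the noise is Gaussian and the steps are nonincreasing with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2\log^5k<\infty$. For steps $k^{-\alpha}$ the threshold in these dimensions is exactly $\alpha=1/2$. For functions bounded below with globally Lipschitz gradient, we also obtain a polynomial complexity bound with Gaussian noise and a constant step.

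*Key words:* LC¹ optimization, Generalized Hessian, Saddle point, Stochastic gradient method, Convergence.

## 1. Introduction

A function is of class LC¹ if it is differentiable and its gradient is locally Lipschitz. Augmented Lagrangians, merit functions for complementarity problems and Moreau envelopes are typical examples. Sun, Sampaio and Yuan [22] built two methods for this class on the second order Dini upper directional derivative. They also stated second order optimality conditions, but their global convergence theorems reach only first order stationarity. This raises the question whether a simple method converges to second order points on the whole class LC¹.

For smooth objectives it is enough to add noise to the gradient method. Pemantle [19] and Brandière and Duflo [4] proved that strict saddle points are then avoided, with square summable steps such as $k^{-\alpha}$, $1/2<\alpha\le1$. More general steps are treated in [17], and complexity bounds are given in [10] [14]. These results need at least a continuous Hessian. The nonsmooth avoidance theorems of [3] [8] need a smooth active manifold through the saddle point. A general LC¹ function has neither.

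For general Lipschitz gradients, Guan and So [11] and Lei et al. [16] recently computed approximate second order points in Goldstein's sense, using randomized algorithms designed around a smoothing of the objective. Obstructions for deterministic algorithms are given in [12]. These papers do not determine the limits of the stochastic gradient method itself.

We show that the answer for that method depends on the steps.

1. If the steps decrease to zero with $\sum\gamma_k^2=\infty$, and the noise is isotropic with a bounded moment of order $p>2$, then almost every bounded run concentrates near second order stationary points (Theorem 4.1). No assumption on $f$ beyond LC¹ is made.
2. For the classical steps $k^{-\alpha}$, $1/2<\alpha\le1$, avoidance fails in every dimension $n\ge7$. It fails for isotropic Gaussian noise, and for a function whose second derivative along one fixed direction is everywhere at most $-1/2$ (Theorem 5.3).

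The first result rests on an energy estimate: near a point that violates the second order condition, a step lowers $f$ on average by a multiple of $\gamma_k^2$. We derive it from the factorization of Witten's Laplacian and the IMS localization formula, both classical [7]. Related analyses of Langevin dynamics are the hitting time bounds of [24] and the Fisher information bounds of [2]. The counterexample combines stabilization by oscillating curvature, as in Paul's ion trap [18], with a folded curve of the kind used by Whitney [23] and Assouad [1].

Section 2 collects definitions and known tools. Section 3 states the algorithm and proves the energy estimate. Section 4 contains the convergence and complexity theorems, and Section 5 constructs the attracting saddle point.

## 2. Preliminaries

We consider the problem
$$\min f(x),\quad x\in R^n,\quad f\in LC^1. \tag{2.1}$$
We write $|\cdot|$ for the Euclidean norm, $B(x,\delta)$ for the open ball, and $\langle X,V\rangle=\operatorname{tr}XV$. Let $\partial^2_\delta f(x)$ be the closed convex hull of the Hessians that exist at points of $B(x,\delta)$. Clarke's generalized Hessian [5] is $\partial^2f(x)=\bigcap_{\delta>0}\partial^2_\delta f(x)$.

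**Definition 2.1.** *The set of second order stationary points is*
$$\mathcal S=\{x:\ \nabla f(x)=0\text{ and }V\succeq0\text{ for some }V\in\partial^2f(x)\}.$$
*A point $x$ is $(\epsilon_1,\epsilon_2,\delta)$-stationary if $|\nabla f(x)|\le\epsilon_1$ and $V\succeq-\epsilon_2I$ for some $V\in\partial^2_\delta f(x)$.*

The set $\mathcal S$ is closed, and for $f\in C^2$ it has its usual meaning. It contains every local minimizer, by Jensen's lemma [6, Lemma A.3]. Its points satisfy the necessary condition $\max_{V\in\partial^2f(x)}d^TVd\ge0$ of [13], with one matrix serving all directions $d$. The Dini derivative satisfies
$$f''_D(x;d):=\limsup_{t\downarrow0}\frac{[\nabla f(x+td)-\nabla f(x)]^Td}{t}\le\max_{V\in\partial^2f(x)}d^TVd .$$
Equality is asserted in [22, (2.10)], but it fails for $f(x)=x|x|/2$ at $x=0$, $d=-1$. Our positive results concern the generalized Hessian. In our counterexample both sides are negative.

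**Definition 2.2.** *For $\epsilon,r>0$, let $\mathcal N(f;\epsilon,r)$ be the set of points $x$ for which some $X\succeq0$ with $\operatorname{tr}X=1$ satisfies $\langle X,\nabla^2f\rangle\le-\epsilon$ almost everywhere in $B(x,r)$.*

This set is closed, because the matrices $X$ range over a compact set.

**Lemma 2.3.** *(1) If $\partial_\delta^2f(x)$ contains no matrix $V\succeq-\epsilon I$, then $x\in\mathcal N(f;\epsilon,\delta)$.*

*(2) If $K$ is compact and disjoint from $\mathcal S$, there are $\epsilon,\delta\in(0,1]$ such that every $x\in K$ satisfies $|\nabla f(x)|\ge\delta$ or $x\in\mathcal N(f;\epsilon,\delta)$.*

*Proof.* For (1), strictly separate the compact convex set $\partial_\delta^2f(x)+\epsilon I$ from the positive semidefinite cone, and normalize the separating matrix.

If (2) fails, then by (1) there are $x_i\in K$ and $V_i\in\partial^2_{1/i}f(x_i)$ with $|\nabla f(x_i)|<1/i$ and $V_i\succeq-I/i$. A limit point $(x,V)$ has $\nabla f(x)=0$, $V\succeq0$ and $V\in\partial^2f(x)$. Thus $x\in K\cap\mathcal S$, a contradiction. ∎

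We use three known results. Here $W$ is a standard Brownian motion in $R^n$.

**Proposition 2.4.** *(1) (Entropy inequality, see [15].) Let $Z_t=\int_0^tb_s\,ds+\sqrt2W_t$, where $b$ is progressively measurable and $\mathbb E\int_0^\tau|b_t|^2dt<\infty$. On $[0,\tau]$, the law of $Z$ is absolutely continuous with respect to that of $\sqrt2W$. For every measurable path functional $F$ that is bounded above,*
$$\mathbb EF(Z)\le\log\mathbb Ee^{F(\sqrt2W)}+\tfrac14\mathbb E\int_0^\tau|b_t|^2dt.$$

*(2) (Feynman–Kac formula [20].) Let $V:R^n\to R$ be measurable, locally bounded and bounded below. Suppose $\int(|\nabla\phi|^2+V\phi^2)\ge-\lambda\int\phi^2$ for all $\phi\in C_c^\infty$. Then the semigroup*
$$P_t\phi(z)=\mathbb E\big[e^{-\int_0^tV(z+\sqrt2W_s)ds}\phi(z+\sqrt2W_t)\big]$$
*satisfies $\|P_t\phi\|_{L^2}\le e^{\lambda t}\|\phi\|_{L^2}$.*

*(3) (Whitney's extension theorem [21, Ch. VI].) Suppose that $a$ and $G$ satisfy, on a bounded subset of $R^m$,*
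$$|G(u)-G(u')|\le C|u-u'|,\qquad|a(u')-a(u)-G(u)^T(u'-u)|\le C|u-u'|^2 .$$
*Then $a$ extends to a function on $R^m$ whose gradient is Lipschitz and extends $G$.*

## 3. The Algorithm and an Energy Estimate

**Algorithm 3.1.** (Stochastic Gradient Method)

*Step 0.* Choose $x_0\in R^n$ and deterministic steps $\gamma_k>0$. Put $k=0$.

*Step 1.* Compute $x_{k+1}=x_k-\gamma_k(\nabla f(x_k)+\xi_k)$.

*Step 2.* Increase $k$ by one and return to Step 1.

Throughout, $\xi_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[\xi_k\mid\mathcal F_k]=0$ for some filtration $(\mathcal F_k)$.

We analyze the method on the scale of its noise. Suppose $\nabla f$ is $L$-Lipschitz, let $\bar x$ be an iterate and let $T>0$. Put
$$x=\bar x+\sqrt{T/L}\,z,\qquad g(z)=f(x)/T,\qquad h=L\gamma,\qquad\zeta=-\sqrt{\gamma/(2T)}\,\xi. \tag{3.1}$$
Then $\nabla g$ is 1-Lipschitz, and the next $N$ iterations become
$$z_0=0,\qquad z_{i+1}=z_i-h_i\nabla g(z_i)+\sqrt{2h_i}\,\zeta_i\quad(0\le i<N). \tag{3.2}$$
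Let $\tau'=\sum h_i$ and $Q=\sum h_i\mathbb E|\nabla g(z_i)|^2$. If $h_i\le1$ and $\mathbb E|\zeta_i|^2\le n$, the descent lemma and the Cauchy–Schwarz inequality give
$$\mathbb Eg(z_N)-g(0)\le-\tfrac12Q+n\tau',\qquad\mathbb E|z_i|^2\le2\tau'Q+4n\tau'\quad(i\le N). \tag{3.3}$$

In this section $g$ is any function with 1-Lipschitz gradient, $0<\epsilon\le1$ and $r>0$. We put
$$U=\tfrac14|\nabla g|^2-\tfrac12\Delta g,\qquad w=\epsilon\,1_{\mathcal N(g;\epsilon,r)},\qquad\lambda=\pi^2n^2/r^2 .$$

**Lemma 3.2.** *For all $\phi\in C_c^\infty$ we have $\int\big(|\nabla\phi|^2+(U-w)\phi^2\big)\ge-\lambda\int\phi^2$.*

*Proof.* For compactly supported Lipschitz $\phi$, integration by parts gives
$$\mathcal E(\phi):=\int(|\nabla\phi|^2+U\phi^2)=\int|\nabla\phi+\tfrac12\phi\nabla g|^2\ge0 .$$
For a unit vector $d$, it also gives
$$\int(\partial_d\phi+\tfrac12\phi\,\partial_dg)^2=\int(\partial_d\phi-\tfrac12\phi\,\partial_dg)^2-\int\phi^2\,d^T\nabla^2g\,d .$$
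Let $X\succeq0$ have trace one. Sum this identity over an orthonormal eigenbasis of $X$, with the eigenvalues as weights. The weights lie in $[0,1]$, so
$$\mathcal E(\phi)\ge-\int\langle X,\nabla^2g\rangle\phi^2. \tag{3.4}$$

Let $\chi$ be the product of the functions $\cos(\pi\sqrt n\,z^{(j)}/r)$ on the open cube $\max_j|z^{(j)}|<r/(2\sqrt n)$, extended by zero and normalized in $L^2$. The cube has diameter $r$, and $\int|\nabla\chi|^2=\lambda$. Put $\chi_y=\chi(\cdot-y)$.

If the cube centered at $y$ meets $\mathcal N(g;\epsilon,r)$, then (3.4) gives $\mathcal E(\chi_y\phi)\ge\epsilon\int\chi_y^2\phi^2$. Otherwise $w=0$ on that cube. In both cases $\mathcal E(\chi_y\phi)\ge\int w\chi_y^2\phi^2$. Since $\int\chi\nabla\chi=0$, integration in $y$ gives
$$\mathcal E(\phi)+\lambda\int\phi^2=\int\mathcal E(\chi_y\phi)\,dy\ge\int w\phi^2 .\qquad∎$$

The next lemma bounds the time spent in $\mathcal N(g;\epsilon,r)$ by the decrease of $g$.

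**Lemma 3.3.** *Let $Z$ be as in Proposition 2.4(1), with $\tau\ge1$. Then*
$$\begin{aligned}&\mathbb E\int_0^\tau w(Z_t)dt+\tfrac12\mathbb E[g(Z_\tau)-g(0)]\\&\qquad\le\tfrac14\mathbb E\int_0^\tau|b_t+\nabla g(Z_t)|^2dt+\tfrac n2\log(1+\mathbb E|Z_\tau|^2)+\lambda\tau+2n .\end{aligned}\tag{3.5}$$

*Proof.* Put $V=U-w$, so that $V\ge-n/2-1$. Let $\phi(z)=(1+|z|^2)^{-n/2}$. Since $\phi^2\le\prod_j(1+(z^{(j)})^2)^{-1}$, we have $\|\phi\|_{L^2}\le\pi^{n/2}$. The density of $\sqrt2W_1$ has $L^2$ norm $(8\pi)^{-n/4}\le\pi^{-n/2}$. By Lemma 3.2 and Proposition 2.4(2),
$$P_\tau\phi(0)\le e^{n/2+1}\,\mathbb E\big[P_{\tau-1}\phi(\sqrt2W_1)\big]\le e^{2n+\lambda\tau}.$$
Apply Proposition 2.4(1) to $F(Z)=-\int_0^\tau V(Z_t)dt+\log\phi(Z_\tau)$. With Jensen's inequality, this gives
$$\mathbb E\int_0^\tau\big(w(Z_t)-U(Z_t)-\tfrac14|b_t|^2\big)dt\le\tfrac n2\log(1+\mathbb E|Z_\tau|^2)+\lambda\tau+2n .$$
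Now
$$-U-\tfrac14|b|^2=\tfrac12(\Delta g+b^T\nabla g)-\tfrac14|b+\nabla g|^2 .$$
By Itô's formula, $\mathbb E\int_0^\tau(\Delta g+b_t^T\nabla g)(Z_t)dt=\mathbb E[g(Z_\tau)-g(0)]$. To justify this for our $g$, apply the formula to mollifications. Their Laplacians converge boundedly almost everywhere, and $Z_t$ has a density for $t>0$. This proves (3.5). ∎

We next transfer the estimate to the discrete iteration with general noise. Put
$$\Lambda(\tau)=n\log(9n\tau^2)+5n .$$

**Lemma 3.4.** *Given $\tau\ge1$, $\epsilon\in(0,1]$, $p>2$ and $M>0$, there is $\eta\in(0,1/2]$, independent of $g$, with the following property. Suppose that in (3.2) we have $0<h_i\le\eta$ and $\tau\le\sum h_i\le\tau+\eta$. Suppose that the $\zeta_i$ are martingale differences with conditional covariances between $(1-\eta)I$ and $I$, and conditional $p$-th moments at most $M$. Then*
$$\mathbb E\Big[g(z_N)-g(0)+\epsilon\sum_{i<N}h_i1_G(z_i)\Big]\le\Lambda(\tau), \tag{3.6}$$
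*where $G=\{z:|\nabla g(z)|\ge1/\eta\}\cup\mathcal N(g;\epsilon,1/\eta)$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $g(0)=0$. We pass to subsequences freely.

Square the inequality $|\nabla g(0)|\le|\nabla g(z_i)|+|z_i|$, multiply by $h_i$, sum and take expectations. By (3.3),
$$\tau|\nabla g(0)|^2\le2Q+4(\tau+1)^2(Q+2n).$$
If $|\nabla g(0)|\to\infty$, then $Q\to\infty$, and the left side of (3.6) tends to $-\infty$ by (3.3). Hence $\nabla g(0)$ is bounded. We may assume that $g\to\bar g$ in $C^1_{\rm loc}$, where $\nabla\bar g$ is 1-Lipschitz.

The partial sums of $\sqrt{2h_i}\zeta_i$ up to time $t$ have conditional covariance tending to $2tI$, and they satisfy Lyapunov's condition. By the martingale invariance principle [9, Theorem 7.1.4] they converge in law to $\sqrt2W$. Gronwall's inequality then shows that $z_N$ converges in law to $Z_\tau$, where
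$$dZ=-\nabla\bar g(Z)dt+\sqrt2\,dW,\qquad Z_0=0 .$$
The inequalities of Burkholder and Gronwall bound $\mathbb E\max_i|z_i|^p$ uniformly. As $p>2$ and the functions $g$ have a common quadratic bound,
$$\mathbb Eg(z_N)\to\mathbb E\bar g(Z_\tau)=:-D .$$

If $\operatorname{dist}(0,G)\to\infty$, the expected sum in (3.6) tends to zero, and we put $\bar\epsilon=0$.

Otherwise the sets $G$ contain a bounded sequence of points. The gradients there are bounded, so these points eventually lie in $\mathcal N(g;\epsilon,1/\eta)$. Passing to the limit in distributions, we obtain $X\succeq0$ of trace one with $\langle X,\nabla^2\bar g\rangle\le-\epsilon$ almost everywhere in $R^n$. Thus $\mathcal N(\bar g;\epsilon,r)=R^n$ for every $r$, and we put $\bar\epsilon=\epsilon$.

In both cases the failure of (3.6) implies $\bar\epsilon\tau-D\ge\Lambda(\tau)$. In particular $D\le\tau$. Itô's formula gives $\mathbb E\int_0^\tau|\nabla\bar g(Z_t)|^2dt\le D+n\tau$, and hence $\mathbb E|Z_\tau|^2\le8n\tau^2$. Lemma 3.3, with $b_t=-\nabla\bar g(Z_t)$ and $r\to\infty$, now yields
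$$2\bar\epsilon\tau-D\le n\log(9n\tau^2)+4n<\Lambda(\tau),$$
a contradiction. ∎

## 4. Convergence

**Theorem 4.1.** *Let $f\in LC^1$. Suppose that $\gamma_k$ is nonincreasing, $\gamma_k\to0$ and $\sum\gamma_k^2=\infty$. Suppose that, for constants $\sigma>0$, $p>2$ and $M$,*
$$\mathbb E[\xi_k\xi_k^T\mid\mathcal F_k]=\sigma^2I,\qquad\mathbb E[|\xi_k|^p\mid\mathcal F_k]\le M. \tag{4.1}$$
*Then, almost surely on the event that the iterates of Algorithm 3.1 are bounded,*
$$\lim_{N\to\infty}\frac{\sum_{k<N}\gamma_k^2\,1\{\operatorname{dist}(x_k,\mathcal S)\ge\rho\}}{\sum_{k<N}\gamma_k^2}=0\quad\text{for every }\rho>0, \tag{4.2}$$
*and some accumulation point lies in $\mathcal S$. In particular, the probability that $x_k$ converges to a point outside $\mathcal S$ is zero.*

*Proof.* The last two assertions follow from (4.2), since $\mathcal S$ is closed. It suffices to prove (4.2) for fixed $\rho$ on the event $\sup|x_k|\le R$, with $R$ fixed. Put
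$$K=\{x:|x|\le R,\ \operatorname{dist}(x,\mathcal S)\ge\rho\}.$$
Multiply $f$ by a smooth, compactly supported cutoff equal to one on $B(0,R+1)$, and run the algorithm with the same noise. The iterates are unchanged on our event. Next replace $(f,\xi_k,\gamma_k)$ by $(f/L,\xi_k/L,L\gamma_k)$ and add a constant to $f$. We may therefore assume that $\nabla f$ is 1-Lipschitz and that $1\le f\le F$ for a constant $F$.

Take $\epsilon,\delta$ from Lemma 2.3(2). Fix $\tau\ge1$, and take $\eta$ from Lemma 3.4 for the moment bound $M/\sigma^p$. Starting from a large $k_0$, form consecutive blocks $I_j=[k_j,k_{j+1})$, each as short as possible subject to $\sum_{I_j}\gamma_k\ge\tau$. Put
$$T_j=\tfrac12\sigma^2\gamma_{k_j},\qquad Y_j=f(x_{k_j}),\qquad b_j=\epsilon T_j\sum_{k\in I_j}\gamma_k1_K(x_k).$$
We choose $k_0$ so that $\gamma_{k_0}\le\eta$, $T_0\le\eta^2\delta^2$ and $(\tau+1)T_0\le1$. Then $b_j\le1$.

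Call $j$ regular if $\gamma_{k_{j+1}}\ge(1-\eta)\gamma_{k_j}$. For regular $j$, condition on $\mathcal F_{k_j}$ and apply (3.1) with $\bar x=x_{k_j}$ and $T=T_j$. The hypotheses of Lemma 3.4 hold, and the image of $K$ lies in $G$. For the other $j$, use (3.3). We obtain
$$\mathbb E[Y_{j+1}+b_j\mid\mathcal F_{k_j}]\le Y_j+a_j,\qquad a_j=\begin{cases}\Lambda(\tau)T_j,&j\text{ regular},\\(n+1)(\tau+1)T_j,&\text{otherwise}.\end{cases}$$
Since $1\le Y_j\le F$ and $e^t\le1+2t$ on $[0,1]$,
$$\mathbb E[Y_{j+1}e^{b_j/(2F)}\mid\mathcal F_{k_j}]\le Y_j+a_j\le Y_je^{a_j}.$$
Thus $Y_J\exp\sum_{j<J}(b_j/(2F)-a_j)$ is a nonnegative supermartingale, and so it is almost surely bounded. Therefore
$$\sum_{j<J}b_j\le2F\sum_{j<J}a_j+O(1)\quad\text{almost surely}. \tag{4.3}$$

Along the irregular indices $T_j$ decreases geometrically, so these indices contribute a finite amount to $\sum a_j$. For regular $j$ we have $\tau T_j\le\sigma^2\sum_{I_j}\gamma_k^2$. For every $j$ we have $b_j\ge\frac12\epsilon\sigma^2\sum_{I_j}\gamma_k^21_K(x_k)$. Since $\sum\gamma_k^2=\infty$ and the contribution of a single block is bounded, (4.3) gives
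$$\limsup_{N\to\infty}\frac{\sum_{k<N}\gamma_k^21_K(x_k)}{\sum_{k<N}\gamma_k^2}\le\frac{4F\Lambda(\tau)}{\epsilon\tau}.$$
Neither $F$ nor $\epsilon$ depends on $\tau$. Letting $\tau\to\infty$ through the integers proves (4.2). ∎

**Remarks.**

1. For $\gamma_k=\gamma_0(k+1)^{-\alpha}$ with $0<\alpha<1/2$, (4.2) shows that the indices with $\operatorname{dist}(x_k,\mathcal S)\ge\rho$ have natural density zero.

2. Condition (4.1) covers isotropic Gaussian noise, uniform noise on a sphere and independent random signs. By a linear change of variables, the theorem also covers a constant covariance $\Sigma\succ0$ if the step is preconditioned by $\Sigma^{-1}$. We do not know whether it holds for anisotropic noise without preconditioning.

For Gaussian noise, Lemma 3.3 applies directly and gives a finite time bound. We do not claim that its exponents are optimal.

**Theorem 4.2.** *Let $\nabla f$ be $L$-Lipschitz and $f(x_0)-\inf f\le D$. Let $\epsilon_1,\delta>0$, $0<\epsilon_2\le L$ and $0<\theta<1$. Put*
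$$\kappa=\frac{nL}{\theta\epsilon_2},\qquad\gamma=\frac1{100\kappa L},\qquad T=\frac\theta{100}\min\Big\{\frac{\epsilon_1^2}{nL},\frac{\epsilon_2\delta^2}{n^2}\Big\}.$$
*Run Algorithm 3.1 with constant step $\gamma$ and independent centered Gaussian noise of covariance $(2T/\gamma)I$. There is an absolute constant $C$ such that, if*
$$N\ge C\kappa^2\Big(\frac D{nT}+\log2\kappa\Big),$$
*then a uniformly chosen iterate among $x_0,\dots,x_{N-1}$ is $(\epsilon_1,\epsilon_2,\delta)$-stationary with probability at least $1-\theta$.*

For fixed $L,D,\theta$ and small $\epsilon_1=\epsilon_2=\delta=\epsilon$, this amounts to $O(n^3\epsilon^{-5})$ gradient evaluations.

*Proof.* Use (3.1) with $\bar x=x_0$. Put
$$\beta=\theta/100,\qquad\epsilon=\epsilon_2/L,\qquad\tau=Nh,\qquad r=\tfrac12\delta\sqrt{L/T}.$$
Then $nh=\beta\epsilon$ and $n^2/r^2\le4\beta\epsilon$. For $C$ large enough we also have $\tau\ge1$ and
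$$D/T\le\beta\epsilon\tau,\qquad\tfrac n2\log(13n\tau^2)+2n\le\beta\epsilon\tau .$$
By (3.3), $Q\le4n\tau$ and $\mathbb E|z_N|^2\le12n\tau^2$.

Realize $z_i$ as $Z_{ih}$, where $Z$ has drift $b_t=-\nabla g(z_i)$ on $[ih,(i+1)h)$. Since $\nabla g$ is 1-Lipschitz,
$$\mathbb E\int_0^\tau|b_t+\nabla g(Z_t)|^2dt\le h^2Q+2nh\tau\le3nh\tau .$$
Lemma 3.3 therefore gives
$$\frac1\tau\int_0^\tau\mathbb P\big(Z_t\in\mathcal N(g;\epsilon,r)\big)dt\le43\beta. \tag{4.4}$$

The expected fraction of indices with $|\nabla g(z_i)|^2>n/\beta$ is at most $4\beta$. At every other index, $|\nabla f(x_i)|\le\epsilon_1$ and $h|\nabla g(z_i)|\le r/2$. If such an $x_i$ is not $(\epsilon_1,\epsilon_2,\delta)$-stationary, then $z_i\in\mathcal N(g;\epsilon,2r)$ by Lemma 2.3(1).

In that case, for each $t\in[ih,(i+1)h)$, Chebyshev's inequality gives $|Z_t-z_i|\le r$ with conditional probability at least $1-8nh/r^2\ge1/2$. On this event $Z_t\in\mathcal N(g;\epsilon,r)$. By (4.4), the total failure probability is at most $4\beta+86\beta<\theta$. ∎

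## 5. An Attracting Saddle Point

The construction has two ingredients. The first is a stable linear gradient system whose curvature in one fixed direction is always negative.

**Lemma 5.1.** *There are smooth, $2\pi$-periodic, symmetric $2\times2$ matrices $A(s)$ and $P(s)\succ0$ such that $A_{22}=-1$ and $P'-PA-AP=-I$.*

*Proof.* Put $\nu=2-12\cos2s$ and
$$A_{22}=-1,\qquad A_{12}=\nu\cos s-\sin s,\qquad A_{11}=\nu-1-A_{12}\cos s .$$
If $v'=-A(s)v$ and $y=v_1+v_2\cos s$, direct substitution gives
$$y'=(1-\nu)y,\qquad v_2'=-A_{12}y+(1+A_{12}\cos s)v_2 .$$
This periodic system is triangular, and both diagonal coefficients have mean $-1$. Hence the transition matrix $\Phi(t,s)$ of $v'=-Av$ decays exponentially in $t-s$. Take $P(s)=\int_s^\infty\Phi(t,s)^T\Phi(t,s)\,dt$. ∎

The second ingredient is a curve along which the iterates will slide, so that their position plays the role of $s$. Its speed will be comparable to
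$$\ell(t)=t^{-1/2}(\log t)^{-2}.$$
This speed dominates the noise, while the total descent $\int^\infty\ell^2$ is finite. The curve has infinite length, so it must be folded in order to converge. Below, $\lesssim$ and $\asymp$ hide constants that do not depend on the position along the curve.

**Lemma 5.2.** *There are $t_1\ge3$ and a smooth curve $c:[t_1,\infty)\to R^5$, one of whose coordinates is $1/\log t$, such that $c(t)\to0$, $|c'|\asymp\ell$, $|c''|+|c'''|\lesssim\ell$, and*
$$|c(t)-c(s)|^2\gtrsim\min\{1,t-s\}\int_s^t\ell^2\qquad(t_1\le s<t). \tag{5.1}$$

*Proof.* Let $e_0,e_1$ be the standard basis of $\mathbb C^2=R^4$, and put
$$H(t)=\sum_{j\ge0}4^j(e^{it/16^j}-1)\,e_{j\bmod2}.$$
Then $|H(t)|\lesssim\sqrt t$, each derivative of $H$ is bounded, and $|H'|\ge14/15$.

If $t-s\ge1/4$, choose $j\ge0$ with $\vartheta=(t-s)/16^j\in[1/4,4)$. In coordinate $j\bmod2$ of $H(t)-H(s)$, the $j$-th term has modulus $2\cdot4^j\sin(\vartheta/2)$. The earlier terms contribute at most $2\cdot4^j/15$, and the later ones at most $4^j\vartheta/15$. Hence
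$$|H(t)-H(s)|\ge4^j\Big(2\sin\frac\vartheta2-\frac{2+\vartheta}{15}\Big)\ge\frac{4^j}{11},$$
by concavity and evaluation at the two endpoints. If $t-s<1/4$, take $j=0$. There are no earlier terms, and we get the lower bound $(t-s)/2$. Thus
$$|H(t)-H(s)|^2\gtrsim\min\{1,t-s\}(t-s). \tag{5.2}$$

Define $c(t)=(\ell(t)H(t),\,1/\log t)$. Then $c(t)\to0$. Since $\ell^{(k)}=O(\ell/t^k)$, the derivative estimates hold for large $t_1$. Put
$$E=\frac1{\log s}-\frac1{\log t}=\int_s^t\ell(y)y^{-1/2}dy\le|c(t)-c(s)|.$$
If $t\le2s$, then $|\ell(t)-\ell(s)||H(s)|\lesssim E$. Therefore $\ell(t)|H(t)-H(s)|\lesssim|c(t)-c(s)|$, and (5.2) gives (5.1). If $t>2s$, then $E\gtrsim(\log s)^{-2}$, and so $\int_s^t\ell^2\le E(\log s)^{-2}\lesssim E^2$. ∎

**Theorem 5.3.** *Let $n\ge7$. There are a function $f:R^n\to R$ with globally Lipschitz gradient, a unit vector $e$ and a nonempty open set $O$ with the following properties.*

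*(1) $\nabla f(0)=0$. For every $x$ we have $f''_D(x;e)\le-1/2$, and $e^TVe\le-1/2$ for all $V\in\partial^2f(x)$.*

*(2) Suppose that the steps of Algorithm 3.1 are nonincreasing with*
$$\sum\gamma_k=\infty,\qquad\sum_{k\ge1}\gamma_k^2\log^5k<\infty, \tag{5.3}$$
*and that $\mathbb E[\exp(d^T\xi_k)\mid\mathcal F_k]\le\exp(M|d|^2)$ for all $d\in R^n$ and a constant $M$. Then for every $\theta>0$ and all sufficiently large $k$,*
$$\mathbb P(x_i\to0\mid\mathcal F_k)\ge1-\theta\quad\text{on the event }\{x_k\in O\}.$$
*In particular, with such steps and independent, identically distributed, nondegenerate Gaussian noise, $x_i\to0$ with positive probability from every starting point.*

*Proof.* Write $x=(u,v)\in R^{n-2}\times R^2$. Regard $c$ as a curve in $R^{n-2}$, and let $e$ be the direction of $v_2$.

*Coordinates near the curve.* By (5.1),
$$|c(t)-c(s)|\gtrsim\min\{1,|t-s|\}\max\{\ell(s),\ell(t)\}.$$
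Put $t_0=t_1+2$ and $\Omega=\bigcup_{t\ge t_0}B(c(t),4\rho\ell(t))$, where $\rho>0$ is small. Let $u\in B(c(t),4\rho\ell(t))$. Every $s$ with $|u-c(s)|\le|u-c(t)|$ satisfies $|s-t|\lesssim\rho$. On this interval the second derivative of $\frac12|u-c(s)|^2$ is at least $\frac12|c'|^2$, provided that $\rho$ is small enough. We fix such a $\rho\le1/4$.

Each $u\in\Omega$ thus has a unique nearest point $c(s(u))$ on the curve, and $s(u)$ is smooth by the implicit function theorem. Put $q=u-c(s(u))$, and write $\ell$ for $\ell(s(u))$. Then $q\perp c'$ and
$$\nabla s=\frac{c'}{|c'|^2-q^Tc''},\qquad\nabla\tfrac12|q|^2=q,\qquad|\nabla s|\lesssim\ell^{-1},\qquad\|\nabla^2s\|\lesssim\ell^{-2}. \tag{5.4}$$

*A valley along the curve.* On $\Omega$ define
$$a(u)=\int_{s(u)}^\infty|c'|^2+\tfrac12|q|^2 .$$
By (5.4), $|\nabla a|\lesssim\ell$ and $\|\nabla^2a\|\lesssim1$. We verify Whitney's conditions for $(a,\nabla a)$ on
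$$\Omega_0=\{u\in\Omega:\ s(u)\ge t_0,\ |q|\le2\rho\ell\}.$$
Let $u,u'\in\Omega_0$ have parameters $s\le s'$. If $|u-u'|<\rho\ell(s)$, the segment between them lies in $\Omega$, and Taylor's formula applies. Otherwise
$$|\nabla a(u)|+|\nabla a(u')|\lesssim\ell(s)\lesssim|u-u'|,\qquad|c(s)-c(s')|\le5|u-u'|.$$
In this case (5.1) gives
$$|a(u)-a(u')|\lesssim\ell(s)^2+\int_s^{s'}\ell^2\lesssim|u-u'|^2 .$$
Hence $a|_{\Omega_0}$ has an extension $\tilde a$ with Lipschitz gradient. By continuity along the curve, $\nabla\tilde a(0)=0$.

*The objective.* Let $\psi$ be smooth, equal to one on $[-1,1]$ and supported in $(-2,2)$. Let $\omega$ be smooth, equal to zero below $t_0+1/2$ and to one above $t_0+1$. For $K\ge1$ put
$$R(u,v)=\omega(s)\,\psi\Big(\frac{|q|}{\rho\ell}\Big)\psi\Big(\frac{v_1}\ell\Big)\psi\Big(\frac{v_2}{K\ell}\Big)\Big(\tfrac12A_{11}(s)v_1^2+A_{12}(s)v_1v_2\Big)$$
for $u\in\Omega$, and $R=0$ elsewhere. Define
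$$f(u,v)=\tilde a(u)-\tfrac12v_2^2+R(u,v).$$

The set $\Omega_0\cup\{0\}$ is closed. On $\Omega_0$ we have $\ell\lesssim1/\log s\lesssim|u|$. It follows that $R$ is smooth away from the origin, with $|R|\lesssim|x|^2$ and $|\nabla R|\lesssim|x|$. Its Hessian is bounded by (5.4). Thus $\nabla f$ is Lipschitz and $\nabla f(0)=0$.

Where $R\ne0$ we have $|v_1|\le2\ell$ and $|v_2|\le2K\ell$. Therefore $|\partial^2R/\partial v_2^2|\le C/K$, with $C$ independent of $K$. Fix $K\ge2C$. Then $f+v_2^2/4$ is concave in $v_2$, which proves (1).

*The gradient flow.* On the open set where $u\in\Omega$, $s>t_0+1$, $|q|<\rho\ell$ and $|v|<\ell$, we have
$$f=\int_s^\infty|c'|^2+\tfrac12|q|^2+\tfrac12v^TA(s)v .$$
Put $Y=(|q|^2+v^TP(s)v)^{1/2}/\ell$. Along $\dot x=-\nabla f(x)$ in this set, (5.4) and Lemma 5.1 give
$$\dot s=\big(|c'|^2-\tfrac12v^TA'v\big)|\nabla s|^2=1+O(Y),$$
$$\frac d{dt}|q|^2=-2|q|^2,\qquad\frac d{dt}\,v^TPv=-|v|^2+(\dot s-1)v^TP'v .$$
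Also $\ell'(s)/\ell(s)=O(1/s)$. Hence there are $\kappa,\mu>0$ and $t_2$ such that the set $\mathcal D=\{u\in\Omega,\ s>t_2,\ Y<2\kappa\}$ lies in the open set above, and on $\mathcal D$
$$|\dot s-1|\le\tfrac14,\qquad\frac d{dt}Y^2\le-2\mu Y^2,\qquad|\nabla f|\lesssim\ell. \tag{5.5}$$
In particular $\mathcal D$ is forward invariant. Around each point of $\mathcal D$, the functions $s$ and $Y$ have Lipschitz constants $O(1/\ell)$ on the ball of radius $\rho\ell$. We take
$$O=\{x\in\mathcal D:\ t_2+1<s<t_2+2,\ Y<\kappa\}.$$

*The iterates follow the flow.* Let $x_k\in O$, with $\gamma_k\le1$. Choose $k=k_0<k_1<\cdots$ so that the steps in each block $[k_j,k_{j+1})$ have sum in $[1,2]$. Put
$$E_j=\max_{k_j\le m\le k_{j+1}}\Big|\sum_{k_j\le i<m}\gamma_i\xi_i\Big| .$$
Suppose that, for a small constant $\eta$,
$$\gamma_k\le\eta,\qquad E_j\le\eta\,\ell(t_2+2+3j)\quad\text{for all }j\ge0. \tag{5.6}$$
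We prove by induction that $s_j=s(x_{k_j})$ satisfies
$$t_2+1+j/2\le s_j\le t_2+2+3j,\qquad Y(x_{k_j})\le\kappa. \tag{5.7}$$

This holds for $j=0$. Assume it for $j$, let $k_j\le m\le k_{j+1}$, and put $t=\sum_{k_j\le i<m}\gamma_i$. By Gronwall's inequality, the distance from $x_m$ to the time $t$ flow of $x_{k_j}$ is at most a constant times
$$E_j+\gamma_{k_j}|\nabla f(x_{k_j})|\lesssim\eta\,\ell(s_j).$$
By (5.5) and the Lipschitz bounds for $s$ and $Y$,
$$Y(x_m)\le e^{-\mu t}\kappa+O(\eta),\qquad|s(x_m)-s_j-t|\le t/4+O(\eta).$$
If $\eta$ is small enough, depending only on $f$, these inequalities keep $x_m$ in $\mathcal D$. At the end of the block $1\le t\le2$, and they give (5.7) for $j+1$. Consequently (5.6) implies that the iterates stay in $\mathcal D$ and $s(x_m)\to\infty$. Therefore $x_m\to0$.

*The probability of (5.6).* Put $\Gamma_i=\sum_{m<i}\gamma_m$, and let $i'$ be the last index with $\Gamma_{i'}\le\Gamma_i/2$. Since $\gamma_0(i'+1)>\Gamma_i/2$, we have $\log i'\ge\frac12\log\Gamma_i$ for large $i$. Monotonicity and (5.3) give
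$$\gamma_i\Gamma_i\log^5\Gamma_i\le64\sum_{m\ge i'}\gamma_m^2\log^5m\to0 .$$
For large $k$ we have $\Gamma_{k_j}\ge j+2$. Hence there are numbers $\delta_k\to0$ such that
$$\gamma_{k_j}\le\frac{\delta_k}{(j+2)\log^5(j+2)}\quad\text{for all }j .$$
On the other hand, $\ell(t_2+2+3j)^2\gtrsim1/((j+2)\log^4(j+2))$, and the squared steps in block $j$ have sum at most $2\gamma_{k_j}$.

Apply the exponential maximal inequality for martingales to each coordinate. The conditional probability that (5.6) fails is then at most
$$2n\sum_{j\ge0}(j+2)^{-c_0/\delta_k}$$
for a constant $c_0>0$. This tends to zero as $k\to\infty$.

Finally, nondegenerate Gaussian noise gives $\mathbb P(x_k\in O)>0$ for every $k\ge1$ and every starting point. ∎

Theorems 4.1 and 5.3 together determine the threshold for power steps.

**Corollary 5.4.** *Let $n\ge7$ and $\gamma_k=\gamma_0(k+1)^{-\alpha}$ with $0<\alpha\le1$. Let the $\xi_k$ be independent standard Gaussian vectors. The following statements are equivalent:*

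1. *for every $f\in LC^1$ and every starting point, Algorithm 3.1 converges to a point outside $\mathcal S$ with probability zero;*
2. *$\alpha\le1/2$.*

**Remarks.**

1. After entering $O$, the trapped runs remain in the bounded set $\mathcal D$. The function can therefore be made coercive by changing it outside a large ball. Property (2) is preserved, and property (1) still holds inside the ball.

2. We have not determined the least dimension in which Corollary 5.4 holds. The case of steps with $\sum\gamma_k^2<\infty$ and $\sum\gamma_k^2\log^5k=\infty$ also remains open.

## References

[1] P. Assouad, Plongements lipschitziens dans $R^n$, *Bull. Soc. Math. France*, **111** (1983), 429-448.

[2] K. Balasubramanian, S. Chewi, M.A. Erdogdu, A. Salim, M. Zhang, Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo, *Proc. COLT*, 2022.

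[3] P. Bianchi, W. Hachem, S. Schechtman, Stochastic subgradient descent escapes active strict saddles on weakly convex functions, *Math. Oper. Res.*, **49** (2024).

[4] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, *Ann. Inst. H. Poincaré Probab. Statist.*, **32** (1996), 395-427.

[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.*, **27** (1992), 1-67.

[7] H.L. Cycon, R.G. Froese, W. Kirsch, B. Simon, Schrödinger Operators, Springer, Berlin, 1987.

[8] D. Davis, D. Drusvyatskiy, L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.

[9] S.N. Ethier, T.G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, New York, 1986.

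[10] R. Ge, F. Huang, C. Jin, Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition, *Proc. COLT*, 2015.

[11] J. Guan, A.M.-C. So, On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs, arXiv:2607.24122.

[12] J. Guan, A.M.-C. So, On the hardness of deterministic second-order optimization of functions with Lipschitz gradients, arXiv:2607.24120.

[13] J.-B. Hiriart-Urruty, J.-J. Strodiot, V.H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, *Appl. Math. Optim.*, **11** (1984), 43-56.

[14] C. Jin, R. Ge, P. Netrapalli, S.M. Kakade, M.I. Jordan, How to escape saddle points efficiently, *Proc. ICML*, 2017.

[15] J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. H. Poincaré Probab. Statist.*, **49** (2013), 885-899.

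[16] M. Lei, T.K. Pong, M.-C. Yue, L. Zeng, H. Zhang, A Gaussian smoothing-based zeroth-order method for Goldstein second-order stationarity, arXiv:2607.21258.

[17] P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher, On the almost sure convergence of stochastic gradient descent in non-convex problems, *Proc. NeurIPS*, 2020.

[18] W. Paul, Electromagnetic traps for charged and neutral particles, *Rev. Mod. Phys.*, **62** (1990), 531-540.

[19] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.*, **18** (1990), 698-712.

[20] B. Simon, Functional Integration and Quantum Physics, Academic Press, New York, 1979.

[21] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[22] W. Sun, R.J.B. de Sampaio, J.-Y. Yuan, Two algorithms for LC¹ unconstrained optimization, *J. Comput. Math.*, **18** (2000), 621-632.

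[23] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514-517.

[24] Y. Zhang, P. Liang, M. Charikar, A hitting time analysis of stochastic gradient Langevin dynamics, *Proc. COLT*, 2017.
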